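\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A short proof of the Gumbel law for the maximal capacity in a multi-user system with stationary Good-Bad channels and Gaussian capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $K$ independent users, each with a channel that moves between a Good and a Bad state according to a stationary Markov chain, and with a Gaussian capacity in each state. The parameters are fixed and common to all users. The Good state has positive probability, and it has either the larger variance, or the same variance and the larger mean. Shmuel, Cohen and Gurewitz showed that the largest capacity in a slot, normalized by explicit constants, converges to the Gumbel distribution as $K\to\infty$.

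In this work, we prove their theorem, in both cases and with the same constants, from one identity for the density and one application of dominated convergence. The proof uses no estimate for the Gaussian tail and no result of extreme value theory. Under the same assumptions, the identity also gives the expected capacity under centralized scheduling, and under threshold-based distributed scheduling of backlogged users, up to an error $o(1/\sqrt{\log K})$.
\end{abstract}

\section{Introduction}

A base station which serves many users gains by giving each slot to the user whose channel is currently the best \cite{KH}. The rate it obtains is the maximum of many random capacities, so the size of this gain is a question about extreme values.

Shmuel, Cohen and Gurewitz \cite{SCG} studied this question for the two-state channel of Gilbert and Elliott \cite{Gil,Ell}. In their model the users are independent, the states are stationary, and the capacity in each state is Gaussian. The capacities in one slot are then \textit{i.i.d.}, and their law is a mixture of two Gaussians. The main theorem of \cite{SCG} (Theorem 8 there; see also \cite[Theorem 2]{SCG2}) states that, when the Good component dominates the upper tail, the maximum has a Gumbel limit with explicit normalizing constants.

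The usual approach to such a statement is to approximate the tail of the distribution, and then to find the level at which the approximation is of order $1/K$. We rescale the density first and integrate afterwards. The rescaled density is exactly $e^{-y}$ times two factors which tend to one, and which are eventually bounded on every half line $[x,\infty)$. The only function which has to be integrated is therefore $e^{-y}$.

Section \ref{sec-related} compares this argument with earlier ones. Section \ref{sec-prelim} lists the facts we use, and Section \ref{sec-model} fixes the model. Section \ref{sec-capacity} contains the theorem, its complete proof and two capacity formulas, which are derived in Appendix \ref{app}.

\subsection{Main Contributions}
\begin{itemize}
\item In Section \ref{sec-central} we give a self-contained proof of the theorem of \cite{SCG}, under its original assumptions. A single computation establishes the limit, verifies the constants and disposes of the Bad state. The classical theorem for one Gaussian is obtained as a special case, and is not an input.
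\item For the same model, we use this computation to prove the centralized and distributed capacity formulas of \cite{SCG}, with remainder $o(1/\sqrt{\log K})$. The centralized formula needs convergence of means, which does not follow from convergence in distribution alone, and we include that step.
\end{itemize}
The results of \cite{SCG} on queues, and on the exceedances of one user over time, are separate from this theorem and are not treated here.

\section{Related Work}\label{sec-related}

\subsection{Limit laws for mixed distributions}

In \cite[Appendix A]{SCG}, the theorem is proved in three parts. The first verifies the von Mises condition, using two-sided bounds on the complementary error function and a decomposition into four limits. The second verifies the necessary and sufficient condition for the Gumbel domain of attraction. The third solves $K(1-F(u))\to e^{-x}$ for $u$, where $F$ is the distribution of one capacity. It applies the Mills ratio asymptotic $1-\Phi(t)\sim\phi(t)/t$ to both components, takes logarithms, substitutes a first approximation of $u$, and expands a square root. This third part, which follows \cite[Theorem 1.5.3]{LLR}, would suffice by itself.

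In \cite{Mla}, limit types and normalizing constants were found earlier for several mixed distributions, normal mixtures among them. That work is cited in \cite{SCG} for a similar analysis. In \cite{SB}, infinite normal mixtures with a common mean are treated.

The shortest route we know from standard results is to show that the tail of $F$ is asymptotically proportional to that of the Good component, to quote the theorem for one Gaussian, and to transfer it by tail equivalence \cite{Res}. The quoted theorem is, however, the one-state case of the statement to be proved. With its textbook proof included, this route needs the Mills ratio, the computation of the Gaussian constants, a comparison of two tails, and a shift of the centering. In the proof below, the Mills ratio does not occur, the constants and their shift come from expanding one square, and the comparison is between two explicit densities.

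\subsection{Density computations for one Gaussian}

Working with the density is a known idea, and the following two works are the closest to ours in method. In \cite[Section 1.1.2]{Kis}, the centering for the random energy model is found by ``matching'': the square in the Gaussian density is expanded asymptotically on compact sets. The Gumbel law is then obtained from a Poisson limit, proved with Laplace functionals. In \cite[Eq.~(2.6)]{LMT}, the one-state case of our identity \eqref{equ-identity} appears in a study of sharp convergence rates. There it is combined with the Mills ratio to estimate the distribution function, and its Gaussian factor is bounded by one in an estimate for the mean \cite[Eq.~(2.16)]{LMT}.

We thus claim no novelty for the identity for one Gaussian. Our point is that a mixture adds only one harmless factor to it, and that integrating it over a half line is already the entire proof of the theorem of \cite{SCG}.

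\subsection{Expected capacity}

Convergence of moments of normalized maxima was studied in general in \cite{Pic}; we give a direct argument for the case at hand. The threshold algorithm of Section \ref{sec-distributed} is from \cite{QB}. It was analyzed by point process methods in \cite{KCG} and, for the present model, in \cite{SCG}.

\section{Preliminaries}\label{sec-prelim}

Logarithms are natural, $K\ge2$, and limits are taken as $K\to\infty$ unless stated otherwise. Besides the dominated convergence theorem, the proof of the theorem uses only the elementary limit
\begin{equation}\label{equ-euler}
\Big(1-\frac{\tau_K}{K}\Big)^K\to e^{-\tau}\qquad\text{whenever }\tau_K\to\tau\in\mathbb{R}.
\end{equation}
For the expected capacity we also use the mean of the Gumbel distribution $\exp(-e^{-x})$, which is Euler's constant $\gamma=-\int_0^\infty e^{-s}\log s\,ds$.

\section{Model Description}\label{sec-model}

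We use the model of \cite{SCG}. Time is slotted, and there are $K$ independent users. The state of each user follows a stationary two-state Markov chain, which is Good with probability $p\in(0,1]$ and Bad with probability $q=1-p$. Given the state $j\in\{g,b\}$, the user's capacity has the density
\[
f_j(t)=\frac{1}{\sigma_j\sqrt{2\pi}}\exp\Big\{-\frac{(t-\mu_j)^2}{2\sigma_j^2}\Big\},\qquad \mu_j\in\mathbb{R},\quad\sigma_j>0 .
\]
The parameters do not depend on the user or on $K$, and they satisfy
\begin{equation}\label{equ-order}
\sigma_g>\sigma_b,\qquad\text{or}\qquad \sigma_g=\sigma_b\ \text{ and }\ \mu_g>\mu_b .
\end{equation}
Hence, in any given slot, the capacities $C_1,\dots,C_K$ are \textit{i.i.d.} with density
\begin{equation}\label{equ-mixture}
f=pf_g+qf_b .
\end{equation}
We write $F$ for their distribution function and $M_K=\max\{C_1,\dots,C_K\}$.

\section{Capacity under time dependent channel}\label{sec-capacity}

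\subsection{Capacity - Centralized Scheduling}\label{sec-central}

A centralized scheduler selects the strongest user and obtains the capacity $M_K$. Its limit law is as follows.

\begin{theorem}[\cite{SCG}]\label{thm-main}
Let $C_1,\dots,C_K$ be i.i.d.\ with density \eqref{equ-mixture}, where $0<p\le1$ and \eqref{equ-order} holds. Then, for every real $x$,
\[
P\{a_K(M_K-b_K)\le x\}\to e^{-e^{-x}},
\]
where
\begin{equation}\label{equ-constants}
a_K=\frac{\sqrt{2\log K}}{\sigma_g},\qquad
b_K=\sigma_g\left(\sqrt{2\log K}-\frac{\log\log K+\log\frac{4\pi}{p^2}}{2\sqrt{2\log K}}\right)+\mu_g .
\end{equation}
\end{theorem}

The plan is to factor the Good density out of $f$, to write the result in the variable $y=a_K(t-b_K)$, and to integrate over $y\ge x$.

\begin{proof}
Write $f=pf_g\,\rho$, where
\begin{equation}\label{equ-rho}
\rho(t)=1+\frac{q\sigma_g}{p\sigma_b}\exp\Big\{\frac{(t-\mu_g)^2}{2\sigma_g^2}-\frac{(t-\mu_b)^2}{2\sigma_b^2}\Big\}.
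\end{equation}
By \eqref{equ-order}, the exponent is a polynomial of degree two or one with a negative leading coefficient. Thus $\rho(t)\to1$ as $t\to\infty$.

Put $r=\sqrt{2\log K}$ and $d=\log(r\sqrt{2\pi}/p)$. Then $d/r\to0$, and \eqref{equ-constants} reads
\[
u_K(y):=b_K+\frac{y}{a_K}=\mu_g+\sigma_g\Big(r+\frac{y-d}{r}\Big).
\]
Since $K=e^{r^2/2}$ and $p/(r\sqrt{2\pi})=e^{-d}$, we have, for all real $y$,
\begin{equation}\label{equ-identity}
\begin{aligned}
\lambda_K(y):=\frac{K}{a_K}f(u_K(y))
&=\exp\Big\{\frac{r^2}{2}-d-\frac12\Big(r+\frac{y-d}{r}\Big)^2\Big\}\,\rho(u_K(y))\\
&=e^{-y}\cdot e^{-(y-d)^2/(2r^2)}\cdot\rho(u_K(y)).
\end{aligned}
\end{equation}
For fixed $y$ we have $(y-d)/r\to0$ and $u_K(y)\to\infty$, so the last two factors tend to $1$. The first of them is at most $1$. For large $K$, the second is at most $2$ for all $y\ge x$, because $u_K(y)\ge u_K(x)\to\infty$. Dominated convergence, with the bound $2e^{-y}$, gives
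\begin{equation}\label{equ-Lambda}
\Lambda_K(x):=K\big(1-F(u_K(x))\big)=\int_x^\infty\lambda_K(y)\,dy\to\int_x^\infty e^{-y}\,dy=e^{-x}.
\end{equation}
By independence and \eqref{equ-euler}, $P\{M_K\le u_K(x)\}=(1-\Lambda_K(x)/K)^K\to e^{-e^{-x}}$.
\end{proof}

The mean of the normalized maximum converges as well, as shown in Appendix \ref{app-central}.

\begin{proposition}\label{prop-central}
Under the assumptions of Theorem \ref{thm-main},
\[
E[M_K]=b_K+\frac{\gamma+o(1)}{a_K}.
\]
\end{proposition}

In particular,
\[
E[M_K]=\sigma_g\sqrt{2\log K}+\mu_g-(1+o(1))\frac{\sigma_g\log\log K}{2\sqrt{2\log K}},
\]
which gives the scaling law of \cite{SCG}. In the abbreviated form of that law in \cite[Section 5.1]{SCG}, the last term is written as $o(1/\sqrt{\log K})$. It tends to zero, but at the slower rate displayed here.

\begin{remark}[The normalizing constants]
Identity \eqref{equ-identity} also explains the constants: $r$ is chosen to cancel the factor $K$, and $d$ to cancel the factor $p/(r\sqrt{2\pi})$. The probability $p$ enters only through $d$, and it shifts the centering by $(\log p)/a_K$.
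\end{remark}

\begin{remark}[More channel states]
The only property of $\rho$ used in the proof is that $\rho(t)\to1$ as $t\to\infty$. Theorem \ref{thm-main} therefore holds for every probability density $f$ with $f(t)/f_g(t)\to p>0$. This includes any finite Gaussian mixture in which one component, of weight $p>0$, satisfies \eqref{equ-order} against each of the others.
\end{remark}

\subsection{Capacity - Distributed Scheduling}\label{sec-distributed}

Suppose now that all users are backlogged, and that each one transmits when its capacity exceeds a threshold $u$. A slot with exactly one transmitting user yields that user's capacity, and any other slot yields nothing. The expected capacity is then
\begin{equation}\label{equ-Cav}
C_{av}(u)=K(1-F(u))F(u)^{K-1}\cdot E[C_1\mid C_1>u].
\end{equation}
In \cite{SCG} the threshold is defined by $1-F(u)=1/K$ and is approximated by $b_K$. Appendix \ref{app-distributed} shows that both choices give the same expansion.

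\begin{proposition}\label{prop-distributed}
Under the assumptions of Theorem \ref{thm-main}, let $u$ be either the solution of $1-F(u)=1/K$ or the constant $b_K$. Then $u=b_K+o(1/a_K)$ and
\[
C_{av}(u)=e^{-1}\Big(b_K+\frac{1+o(1)}{a_K}\Big).
\]
\end{proposition}

Together, the two propositions give $C_{av}(u)/E[M_K]\to e^{-1}$ for these thresholds.

\section{Conclusions}

For \textit{i.i.d.} capacities drawn from a fixed Gaussian mixture with a dominant component, the Gumbel law of \cite{SCG} and its constants follow from integrating identity \eqref{equ-identity}. The three factors of this identity are the limiting intensity $e^{-y}$, the curvature of the Gaussian exponent, and the contribution of the Bad state. The last two are removed by the same passage to the limit, so neither tail asymptotics nor a domain of attraction criterion is needed.

\appendix
\section{Expected capacity}\label{app}

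We keep the notation of the proof of Theorem \ref{thm-main}, which does not depend on this appendix.

\subsection{Centralized scheduling}\label{app-central}

\begin{proof}[Proof of Proposition \ref{prop-central}]
Let $m=\max\{\mu_g,\mu_b\}$, so that $f$ decreases on $[m,\infty)$. Replacing $M_K$ by $\max\{M_K,m\}$ changes it by at most $|m-C_1|$, and only when $C_2,\dots,C_K\le m$. The mean thus changes by at most $F(m)^{K-1}E|m-C_1|=o(1/a_K)$. It suffices to show that
\[
Y_K=a_K\big(\max\{M_K,m\}-b_K\big)
\]
satisfies $E[Y_K]\to\gamma$. For each fixed $x$ we eventually have $u_K(x)>m$, so $Y_K$ has the Gumbel limit of Theorem \ref{thm-main}.

Take $K$ so large that $b_K>m$, $\lambda_K(0)\ge\frac12$, and $\lambda_K(y)\le2e^{-y}$ for all $y\ge0$. We claim that, for every $x\ge0$,
\[
P\{Y_K>x\}\le 2e^{-x},\qquad P\{Y_K<-x\}\le e^{-x/2}.
\]
The first probability is at most $\Lambda_K(x)\le2e^{-x}$, by the union bound. The second is zero if $u_K(-x)\le m$. Otherwise $\lambda_K$ decreases on $[-x,0]$, so $\Lambda_K(-x)\ge x\lambda_K(0)\ge x/2$, and the probability equals $(1-\Lambda_K(-x)/K)^K\le e^{-x/2}$.

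By dominated convergence,
\[
E[Y_K]=\int_0^\infty\big(P\{Y_K>x\}-P\{Y_K<-x\}\big)\,dx
\]
tends to the same integral for the Gumbel distribution, which is its mean $\gamma$.
\end{proof}

\subsection{Distributed scheduling}\label{app-distributed}

\begin{proof}[Proof of Proposition \ref{prop-distributed}]
Write $u=u_K(x_K)$ and $\tau_K=\Lambda_K(x_K)$. We first show that, for both thresholds,
\begin{equation}\label{equ-threshold}
x_K\to0,\qquad \tau_K=1+o(1/r).
\end{equation}
If $1-F(u)=1/K$, then $\tau_K=1$. Moreover $x_K\to0$, since $\Lambda_K$ is decreasing and, by \eqref{equ-Lambda}, $\Lambda_K(-\varepsilon)>1>\Lambda_K(\varepsilon)$ eventually for each $\varepsilon>0$. If $u=b_K$, then $x_K=0$. Using $\rho\ge1$ and $1-s\le e^{-s}\le1$ for $s\ge0$ in \eqref{equ-identity}, we get
\[
1-\frac{1}{2r^2}\int_0^\infty(y-d)^2e^{-y}\,dy\ \le\ \tau_K\ \le\ \sup_{t\ge b_K}\rho(t).
\]
The left side is $1-O(d^2/r^2)$. By \eqref{equ-rho} and $b_K\sim\sigma_g r$, the right side is $1+O(e^{-cr})$ for some $c>0$. Since $d=O(\log r)$, this proves \eqref{equ-threshold}, and with it $u=b_K+o(1/a_K)$.

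The derivative of $\tau e^{-\tau}$ vanishes at $\tau=1$. Hence the first factor in \eqref{equ-Cav} is
\[
\tau_K\Big(1-\frac{\tau_K}{K}\Big)^{K-1}=\tau_Ke^{-\tau_K}+O(1/K)=e^{-1}+o(1/r^2).
\]
By dominated convergence, with the bound $2|y|e^{-y}$ on $[-1,\infty)$, the second factor is
\[
E[C_1\mid C_1>u]=b_K+\frac{1}{a_K\tau_K}\int_{x_K}^\infty y\,\lambda_K(y)\,dy=b_K+\frac{1+o(1)}{a_K}.
\]
Multiplying the two, and using $b_K=O(r)$ and $a_K=r/\sigma_g$, completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KH} R. Knopp and P. A. Humblet. Information capacity and power control in single-cell multiuser communications. In \emph{Proc. IEEE International Conference on Communications}, pages 331--335, 1995.

\bibitem{SCG} O. Shmuel, A. Cohen, and O. Gurewitz. Capacity and performance analysis for multi-user system under distributed opportunistic scheduling in a time dependent channel. arXiv:1507.03255, 2015.

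\bibitem{Gil} E. N. Gilbert. Capacity of a burst-noise channel. \emph{Bell System Technical Journal}, 39:1253--1265, 1960.

\bibitem{Ell} E. O. Elliott. Estimates of error rates for codes on burst-noise channels. \emph{Bell System Technical Journal}, 42:1977--1997, 1963.

\bibitem{SCG2} O. Shmuel, A. Cohen, and O. Gurewitz. Distributed scheduling in time dependent environments: Algorithms and analysis. arXiv:1709.04361, 2017.

\bibitem{LLR} M. R. Leadbetter, G. Lindgren, and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{Mla} P. Mladenovi\'c. Extreme values of the sequences of independent random variables with mixed distributions. \emph{Matemati\v{c}ki Vesnik}, 51(1--2):29--37, 1999.

\bibitem{SB} E. Shneina and V. Bo\v{z}in. Extreme values of an infinite mixture of normally distributed variables. \emph{Filomat}, 27(5):909--916, 2013.

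\bibitem{Res} S. I. Resnick. Tail equivalence and its applications. \emph{Journal of Applied Probability}, 8:136--156, 1971.

\bibitem{Kis} N. Kistler. Derrida's random energy models. From spin glasses to the extremes of correlated random fields. arXiv:1412.0958, 2014.

\bibitem{LMT} L. Lei, Y. Ma, and B. Tian. Revisit on the convergence rate of normal extremes. arXiv:2507.09496, 2025.

\bibitem{Pic} J. Pickands III. Moment convergence of sample extremes. \emph{Annals of Mathematical Statistics}, 39:881--889, 1968.

\bibitem{QB} X. Qin and R. A. Berry. Distributed approaches for exploiting multiuser diversity in wireless networks. \emph{IEEE Transactions on Information Theory}, 52(2):392--413, 2006.

\bibitem{KCG} J. Kampeas, A. Cohen, and O. Gurewitz. Opportunistic scheduling in heterogeneous networks: Distributed algorithms and system capacity. arXiv:1202.0119, 2012.

\end{thebibliography}

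\end{document}
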